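# Unimodality of the Spatial Autoregression Likelihood for Directed Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-dimensional searches for the maximum likelihood estimate of the spatial autoregression (SAR) parameter $\rho$ rely on a unimodal likelihood. Celik, Kazar, Shekhar, Boley and Lilja proved unimodality on $(-1,1)$ for symmetric neighborhoods. Later work gave a trace condition that holds whenever the neighborhood matrix has real eigenvalues. Directed neighborhoods, including nearest-neighbor relations, can have complex eigenvalues. We consider nonnegative neighborhood matrices with zero diagonal and spectral radius at most one, and data that the model does not fit exactly. We prove that the likelihood is always unimodal on $[0,1)$. For equally weighted $k$-nearest-neighbor matrices it is unimodal on $[-\rho_*,1)$, where $\rho_*=0.26285\ldots$ is the best constant valid for all $k$ and all dimensions. For weights that are symmetric up to a factor $\gamma$ it is unimodal on $(-1/(1+9\eta),1)$, where $\eta=(\gamma-1)^2/\gamma$, and the constant $9$ cannot be replaced by $1/21$. These guarantees extend to log-concave errors. Finally, the largest possible number of modes of the Gaussian likelihood on $[-1,1]$, over row-stochastic matrices of order $n\ge3$ and all such data, is exactly $\lceil n/2\rceil$.

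**Index Terms**

Spatial Autoregression Model, Maximum Likelihood, Unimodality, Directed Networks, Nearest Neighbors, Nonnegative Matrices.

## I. Introduction

Given a response, explanatory variables and a neighborhood matrix $\mathbf W$, maximum likelihood (ML) estimation of the SAR model reduces to optimizing a function of one parameter $\rho$. Each evaluation requires a large determinant. Algorithms such as NORTHSTAR [1] therefore evaluate the function at few points and discard parts of the search interval as they go. This is safe when the function is unimodal.

The SAR Unimodularity Theorem [1, Theorem 4.1] supplies this guarantee when the neighborhood relation is symmetric. (We write "unimodal" for the "unimodular" of [1].) Many relations are not symmetric. A house need not be among the nearest neighbors of its own nearest neighbors, trade flows differ in the two directions, and friendships need not be returned. This paper determines how much of the guarantee survives in these cases.

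### A. An Illustrative Example

Take three sites with neighbors $1\to2\to3\to1$. Let the response be $\mathbf y=(1,0,0)^T$ and the single regressor be $\mathbf x=(0,3,4)^T$. The profile likelihood is proportional to
$$\frac{1-\rho^3}{(1+\frac9{25}\rho^2)^{3/2}} .$$
It has a local maximum of height $1$ at $\rho=0$ and a local minimum at $\rho=-9/25$. It then rises to about $1.26$ at $\rho=-1$. Thus the conclusion of [1] fails for directed neighborhoods. We will see that such a local minimum can only occur at a negative value of $\rho$.

### B. Problem Statement

**Given:**

- An $n\times n$ neighborhood matrix $\mathbf W$, where $n\ge3$.
- The model $\mathbf y=\rho\mathbf W\mathbf y+\mathbf x\beta+\sigma\epsilon$, with $\rho$, $\beta$ and $\sigma>0$ unknown.

**Find:**

- Intervals $J\subseteq(-1,1)$ on which the profile likelihood of $\rho$ is unimodal for all data $(\mathbf y,\mathbf x)$.

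**Objective:**

- Make $J$ as large as possible for each class of neighborhood matrices.

**Constraints (in force throughout):**

- $\mathbf W$ is *admissible*: it is entrywise nonnegative, has zero diagonal, and has spectral radius at most $1$.
- The data are *regular*: $(\mathbf I-\rho\mathbf W)\mathbf y$ is outside the column space of $\mathbf x$ for every $\rho\in[-1,1]$. The number of columns of $\mathbf x$ is not fixed.
- The error $\epsilon$ is $N(0,\mathbf I)$ unless stated otherwise.

### C. Related Work

Celik et al. [1] count the zeros of the derivative of the likelihood by an interlacing argument, which needs real eigenvalues. Li, Yu and Bai [2] also study existence and uniqueness of the estimator.

The closest work is that of Hillier and Martellosio [3]. With $\mathbf G=\mathbf W(\mathbf I-\rho\mathbf W)^{-1}$, they show that the likelihood is single-peaked if $(\operatorname{tr}\mathbf G)^2<n\operatorname{tr}\mathbf G^2$ throughout the parameter interval. They note that real eigenvalues ensure this and that complex eigenvalues can produce several peaks. Liu, Xu and Lee [4] obtain a concave SAR log-likelihood through the reparameterization of Olsen [5]. Our starting point, the sufficiency part of Lemma 3.2, rests on these ideas. Our task is to establish the trace inequality for whole classes of matrices with complex spectra and to find where it breaks down.

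We also use tools from matrix theory. The inequality $(\operatorname{tr}\mathbf H)^2\le n\operatorname{tr}\mathbf H^2$ for nonnegative $\mathbf H$ is due to Loewy and London [6] and Johnson [7]. Laffey, Loewy and Šmigoc [8] study related positivity properties of roots of $\det(\mathbf I-\rho\mathbf W)$. Ellipses containing the spectra of nearly reversible Markov chains, with biased cycles as extremal examples, appear in [9], [10], [11]. The second bound in Lemma 3.4 is of this kind, and its proof uses the numerical range, as in [10].

### D. Contributions

1) We prove unimodality on the intervals in Table I (Theorem 4.1) and show that they are optimal in the sense listed there (Theorem 5.1). The case $\gamma=1$ of the last row contains the theorem of [1]. The classes are defined in Section III.B.

2) We show that the conclusion of [1] can fail for the two-nearest-neighbor matrix of 30 points in the plane (Theorem 5.1).

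3) We prove that the largest number of modes on $[-1,1]$, over row-stochastic matrices of order $n$ and all data, is $\lceil n/2\rceil$ (Theorem 5.2).

4) We deduce that NORTHSTAR, which searches $[0,1]$, is correct for every admissible matrix whenever the likelihood is not constant (Corollary 4.1).

**TABLE I. Intervals of unimodality for all data**

| Neighborhood matrix | Interval | Optimality |
|---|---|---|
| Any admissible matrix | $[0,1)$ | The endpoint $0$ is optimal |
| $k$ nearest neighbors, equal weights | $[-\rho_*,1)$, $\rho_*=0.26285\ldots$ | $\rho_*$ is optimal over all $k$ and dimensions |
| $\gamma$-symmetric, $\eta=(\gamma-1)^2/\gamma$ | $(-1/(1+9\eta),\,1)$ | False with $1/21$ in place of $9$, for every $\gamma>1$ |

### E. Outline of the Paper and Scope

Section II fixes notation. Section III reduces unimodality to a trace inequality and describes the neighborhood structures. Section IV proves the guarantees, Section V constructs the worst cases, and Section VI concludes. The paper concerns the exact finite-sample likelihood with one autoregression parameter, and it contains no experiments.

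## II. Basic Concepts: The SAR Likelihood

Let $\mathbf M$ be the orthogonal projector onto the orthogonal complement of the columns of $\mathbf x$. Put
$$p(\rho)=\det(\mathbf I-\rho\mathbf W),\qquad q(\rho)=\|\mathbf M(\mathbf I-\rho\mathbf W)\mathbf y\|^2 .$$
Then $p>0$ on $(-1,1)$ and $q>0$ on $[-1,1]$. After maximization over $\beta$ and $\sigma$, the likelihood is a constant multiple of
$$f(\rho)=\frac{p(\rho)}{q(\rho)^{n/2}}.$$
The objective minimized in [1] is $-\frac2n\ln f$.

We call $f$ *unimodal* on an interval $J$ if every set $\{\rho\in J:f(\rho)\ge c\}$ is an interval. Since $f$ is analytic, it is then either constant, or strictly increasing and afterwards strictly decreasing. One of the two parts may be empty.

On $(-1,1)$ define
$$h=p^{1/n},\qquad \mathbf G=\mathbf W(\mathbf I-\rho\mathbf W)^{-1},\qquad \Delta=n\operatorname{tr}\mathbf G^2-(\operatorname{tr}\mathbf G)^2 .$$
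Since $(\ln p)'=-\operatorname{tr}\mathbf G$ and $(\ln p)''=-\operatorname{tr}\mathbf G^2$, we have
$$h''=-h\Delta/n^2,\qquad\text{and}\qquad(\ln p)''>0\ \Longrightarrow\ \Delta<0. \tag{1}$$
For an entrywise nonnegative $n\times n$ matrix $\mathbf H$, the inequality of [6], [7] reads
$$n\operatorname{tr}\mathbf H^2\ \ge\ n\sum_i H_{ii}^2\ \ge\ (\operatorname{tr}\mathbf H)^2. \tag{2}$$

## III. Proposed Approach

### A. Removing the Data from the Problem

We first show that one regressor is enough to produce any shape of $q$.

**Lemma 3.1:** Let $\mathbf W\ne0$, and let $q_0$ be a polynomial of degree at most two that is positive on $\mathbb R$. There are a response $\mathbf y$ and a single regressor $\mathbf x$ such that $q=cq_0$ for some $c>0$.

*Proof:* Take $\mathbf y=\mathbf e_j$, where column $j$ of $\mathbf W$ is nonzero. Then $\mathbf y$ and $\mathbf{Wy}$ are nonzero and orthogonal, so $\mathbf U=[\mathbf y,-\mathbf{Wy}]$ has a positive definite Gram matrix $\mathbf A=\mathbf U^T\mathbf U$. Write $q_0=(1,\rho)\mathbf Q(1,\rho)^T$ with $\mathbf Q\succeq0$ and $\mathbf Q\neq0$.

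Let $c>0$ be the largest number with $\mathbf A-c\mathbf Q\succeq0$. This $2\times2$ matrix is singular, so it equals $\mathbf v\mathbf v^T$ for some $\mathbf v$. From $\mathbf v\mathbf v^T\preceq\mathbf A$ we get $\|\mathbf U\mathbf A^{-1}\mathbf v\|^2=\mathbf v^T\mathbf A^{-1}\mathbf v\le1$. As $n\ge3$, we can add to $\mathbf U\mathbf A^{-1}\mathbf v$ a vector orthogonal to the columns of $\mathbf U$ and obtain a unit vector $\mathbf x$. Then $\mathbf U^T\mathbf x=\mathbf v$ and $\mathbf U^T\mathbf M\mathbf U=\mathbf A-\mathbf v\mathbf v^T=c\mathbf Q$. ■

**Lemma 3.2:** Let $J\subseteq(-1,1)$ be an interval of positive length. Then $f$ is unimodal on $J$ for all data if and only if $\Delta\ge0$ on $J$. In that case:

1) Every stationary point of $f$ in $J$ maximizes $f$ over $J$.

2) If $\epsilon$ has any positive log-concave density $\psi$ on $\mathbb R^n$, the superlevel sets in $J$ of the corresponding profile likelihood are also intervals.

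*Proof:* Suppose $\Delta\ge0$ on $J$. By (1), $h$ is concave there. The function $\sqrt q$ is the norm of an affine function, so it is convex. For $c>0$, the set $\{f\ge c^n\}=\{h-c\sqrt q\ge0\}$ is therefore an interval.

If $\rho_1$ is stationary and $c^n=f(\rho_1)$, the concave function $h-c\sqrt q$ and its derivative both vanish at $\rho_1$. The function is then nonpositive on $J$, which proves 1).

For 2), use Olsen's variables $(\tau,r,\mathbf b)=(1,\rho,\beta)/\sigma$. The log-likelihood becomes
$$n\ln\big(\tau h(r/\tau)\big)+\ln\psi(\tau\mathbf y-r\mathbf{Wy}-\mathbf{xb}).$$
It is concave on $\{\tau>0,\ r/\tau\in J\}$, because the perspective $\tau h(r/\tau)$ is positive and concave. Each strict superlevel set of the profile likelihood is the image of a convex set under the continuous map $r/\tau$, and so is an interval. The non-strict sets are intersections of these.

Conversely, suppose $\Delta<0$ somewhere in $J$. Then $h''(\rho_0)>0$ at some interior point $\rho_0$. Let $T$ be the tangent line of $h$ at $\rho_0$, and put
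$$q_0=T^2+\delta(\rho-\rho_0)^2,\qquad 0<\delta<h(\rho_0)h''(\rho_0).$$
At $\rho_0$, the function $\sqrt{q_0}$ has the same value and slope as $h$, and the smaller second derivative $\delta/h(\rho_0)$. For the data given by Lemma 3.1, $f$ has a strict local minimum at $\rho_0$. ■

The failure in the last step persists under small changes of $\mathbf y$. For that regressor, it therefore has positive probability under the model.

### B. Neighborhood Structures

*1) Nearest neighbors:* Let $d$ be a symmetric dissimilarity on the $n$ sites, for example the distance in any metric space, and let $1\le k<n$. We assume that $d$ takes distinct values on distinct unordered pairs. Equivalently, ties are broken by one fixed ordering of the pairs. Draw an arc $i\to j$ when $j$ is one of the $k$ other sites closest to $i$. The *$k$-nearest-neighbor matrix* has $w_{ij}=1/k$ on arcs and $0$ elsewhere.

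Given an ordering of the sites, call an arc $i\to j$ *ascending* if $i<j$.

**Lemma 3.3:** The sites of a $k$-nearest-neighbor graph can be ordered so that the reverse of every ascending arc is an arc. Conversely, a loopless digraph with all out-degrees $k$ that has such an ordering is the $k$-nearest-neighbor graph of $n$ points in $\mathbb R^{n-1}$.

*Proof:* Let $r_i$ be the dissimilarity between $i$ and its $k$-th neighbor, and order the sites by nondecreasing $r_i$. If $i<j$ and $i\to j$, then $d(i,j)\le r_i\le r_j$, so $j\to i$.

For the converse, define $e_{ij}=e_{ji}$ for $i<j$ as follows. It is $0$ if both arcs are present, $j$ if only $j\to i$ is present, and $n+1$ if neither is. The out-neighbors of a site $j$ are exactly the sites $l\neq j$ with $e_{jl}\le j$.

For small $\delta>0$, the numbers $1+\delta e_{ij}$ are the edge lengths of a simplex in $\mathbb R^{n-1}$. Indeed, the Gram matrix they determine is close to the positive definite Gram matrix of a regular simplex. A small perturbation removes ties without changing the graph. ■

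*2) Unequal weights in the two directions:* For $\gamma\ge1$, call $\mathbf W$ *$\gamma$-symmetric* if there are $\pi_i>0$ with
$$\pi_iw_{ij}\le\gamma\,\pi_jw_{ji}\qquad\text{for all }i,j.$$
For example, the row normalization of a matrix $\mathbf C$ with $c_{ij}\le\gamma c_{ji}$ is $\gamma$-symmetric. The matrices of [1] have $\gamma=1$. We write
$$\eta=\frac{(\gamma-1)^2}{\gamma},\qquad\kappa=\frac{\gamma-1}{\gamma+1},\qquad a=\frac\eta4=\frac{\kappa^2}{1-\kappa^2}.$$

**Lemma 3.4:** Let $\mathbf W$ be $\gamma$-symmetric with $\gamma>1$. Its eigenvalues $\lambda_j=\xi_j+\mathrm i\zeta_j$ satisfy
$$\Big(2+\frac1a\Big)\sum_j\zeta_j^2\le\sum_j|\lambda_j|^2, \tag{3}$$
$$\zeta_j^2\le a\,(1+a-|\lambda_j|^2)\quad\text{for each }j. \tag{4}$$

*Proof:* The matrix $\mathbf B$ with entries $b_{ij}=w_{ij}\sqrt{\pi_i/\pi_j}$ is similar to $\mathbf W$ and satisfies $b_{ij}\le\gamma b_{ji}$. Its symmetric part $\mathbf S$ and skew part $\mathbf K$ therefore satisfy $|K_{ij}|\le\kappa S_{ij}$.

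In the Frobenius norm,
$$\sum_j(\xi_j^2-\zeta_j^2)=\operatorname{tr}\mathbf B^2=\|\mathbf S\|_F^2-\|\mathbf K\|_F^2 .$$
Schur's inequality gives $\sum_j(\xi_j^2+\zeta_j^2)\le\|\mathbf S\|_F^2+\|\mathbf K\|_F^2$. Hence
$$\sum_j\zeta_j^2\le\|\mathbf K\|_F^2\le a\big(\|\mathbf S\|_F^2-\|\mathbf K\|_F^2\big)=a\sum_j\big(|\lambda_j|^2-2\zeta_j^2\big),$$
which is (3).

Next let $\Gamma_{ij}=\sqrt{w_{ij}w_{ji}}$. Apply the Cauchy–Schwarz inequality to closed walks and their reversals. This gives $\operatorname{tr}\Gamma^m\le\operatorname{tr}\mathbf W^m\le n$ for all $m$, so the symmetric matrix $\Gamma$ has spectral norm at most $1$ (a known bound, see [12]). Moreover $\Gamma_{ij}^2=S_{ij}^2-K_{ij}^2\ge S_{ij}^2/(1+a)$.

If $\mathbf z$ is a unit eigenvector of $\mathbf B$ for $\xi+\mathrm i\zeta$, then
$$\xi=\sum_{i,j} S_{ij}\operatorname{Re}(\bar z_iz_j),\qquad|\zeta|\le\kappa\sum_{i,j} S_{ij}\,|\operatorname{Im}(\bar z_iz_j)|.$$
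The triangle inequality in the plane gives
$$\sqrt{\xi^2+\zeta^2/\kappa^2}\le\sum_{i,j} S_{ij}|z_i||z_j|\le\sqrt{1+a}.$$
Since $1/\kappa^2=1+1/a$, this is (4). ■

## IV. Analysis of the Likelihood

### A. Where Is the Likelihood Unimodal?

By Lemma 3.2, it suffices to find where $\Delta\ge0$. We treat the three classes in turn.

**Lemma 4.1:** For every admissible $\mathbf W$, we have $\Delta\ge0$ on $[0,1)$.

*Proof:* On this interval, $\mathbf G=\sum_{m\ge0}\rho^m\mathbf W^{m+1}$ is entrywise nonnegative. Apply (2). ■

For negative $\rho$, closed walks of odd length contribute with the wrong sign. In a nearest-neighbor graph, they are controlled by the closed walks of length two. Define
$$\omega(t)=\frac12\sum_{m\ge3,\ m\text{ odd}}m(m-1)t^{m-2}=\frac{t(3+t^2)}{(1-t^2)^3}. \tag{5}$$
This function increases from $0$ to $\infty$ on $[0,1)$. Let $\rho_*=0.26285\ldots$ be the solution of $\omega(t)=1$.

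**Lemma 4.2:** For every $k$-nearest-neighbor matrix, we have $\Delta\ge0$ on $[-\rho_*,0]$.

*Proof:* Put $\tau_m=\operatorname{tr}\mathbf W^m$, so that $\tau_1=0$. Order the sites as in Lemma 3.3, and let $A$ be the number of ascending arcs. Each ascending arc belongs to exactly one mutual pair, and each mutual pair contains exactly one ascending arc. Thus $\tau_2=2A/k^2$.

Every closed walk of length $m\ge2$ has an ascending step. The walk is determined by the position of such a step, its arc, and the next $m-2$ steps. So there are at most $mAk^{m-2}$ closed walks, and
$$\tau_m\le\frac m2\,\tau_2. \tag{6}$$

Define
$$E(t)=\sum_{m\ge2,\ m\text{ even}}\tau_mt^{m-1},\qquad O(t)=\sum_{m\ge3,\ m\text{ odd}}\tau_mt^{m-1}.$$
At $\rho=-t$ we have $\operatorname{tr}\mathbf G=O-E$ and $\operatorname{tr}\mathbf G^2=E'-O'$. For $0\le t\le\rho_*$, equations (5) and (6) give $O'(t)\le\tau_2\omega(t)\le\tau_2$. Integrating,
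$$0\le O(t)\le\tau_2t\le E(t),$$
and therefore $(\operatorname{tr}\mathbf G)^2\le E^2$.

Now $E$ is the trace of the nonnegative matrix $\mathbf H=t\mathbf W^2(\mathbf I-t^2\mathbf W^2)^{-1}$. By (2),
$$\frac{E^2}{n}\le\operatorname{tr}\mathbf H^2=\sum_{j\ge2}(j-1)\tau_{2j}t^{2j-2}\le\sum_{j\ge2}(2j-1)\tau_{2j}t^{2j-2}=E'-\tau_2 .$$
Finally, $E'-\tau_2\le E'-O'=\operatorname{tr}\mathbf G^2$. ■

**Lemma 4.3:** For every admissible $\gamma$-symmetric matrix, we have $\Delta(-1/s)\ge0$ whenever $s>1+9\eta$.

*Proof:* Increasing $\gamma$ preserves the hypothesis on $\mathbf W$. We may therefore assume that $s=1+9\eta=1+36a$ with $a>0$. Put
$$g_j=\frac{\lambda_j}{s+\lambda_j},\qquad D_j=|s+\lambda_j|^2,\qquad\mu=\frac1n\sum_jg_j,\qquad V=\sum_j|g_j-\mu|^2 .$$
The number $\mu$ is real, the eigenvalues of $\mathbf G$ are $sg_j$, and $\operatorname{Im}g_j=s\zeta_j/D_j$. Hence
$$\frac{\Delta}{ns^2}=\sum_j(g_j-\mu)^2=V-2s^2\sum_j\frac{\zeta_j^2}{D_j^2}. \tag{7}$$

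Since $\sum_j\lambda_j=0$ and $g_j\lambda_j=\lambda_j-sg_j$, we have $\sum_j(g_j-\mu)\lambda_j=-sn\mu$. The Cauchy–Schwarz inequality and $|\lambda_j|\le1$ give $n\mu^2\le V/s^2$. Thus
$$\sum_j\frac{|\lambda_j|^2}{D_j}=\sum_j|g_j|^2=V+n\mu^2\le\frac{s^2+1}{s^2}\,V .$$
By (7), it suffices to show that
$$\sum_j\left(\frac{|\lambda_j|^2}{D_j}-\frac{2(s^2+1)\zeta_j^2}{D_j^2}\right)\ge0 .$$

Appendix I proves that every $\lambda=\xi+\mathrm i\zeta$ with $|\lambda|\le1$ that satisfies (4) also satisfies
$$\frac{|\lambda|^2}{D}-\frac{2(s^2+1)\zeta^2}{D^2}\ \ge\ \frac{|\lambda|^2-(2+1/a)\zeta^2}{(s+1)^2},\qquad D=|s+\lambda|^2. \tag{8}$$
Sum (8) over the eigenvalues. The sum of the right sides is nonnegative by (3). ■

**Theorem 4.1:** *Directed SAR Unimodality Theorem:* Let $\mathbf W$ be admissible and let the data be regular. The likelihood $f$ is unimodal

(a) on $[0,1)$, with no further assumption;

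(b) on $[-\rho_*,1)$, if $\mathbf W$ is a $k$-nearest-neighbor matrix, for any $k$, $n$ and symmetric dissimilarity;

(c) on $\big(-1/(1+9\eta),\,1\big)$, if $\mathbf W$ is $\gamma$-symmetric.

On each of these intervals, every stationary point of $f$ is a maximizer over the interval. For errors with a positive log-concave density, the superlevel sets of the profile likelihood in each of these intervals are again intervals.

*Proof:* Lemmas 4.1, 4.2 and 4.3 give $\Delta\ge0$ on the stated intervals. Apply Lemma 3.2. ■

### B. Is NORTHSTAR Correct for Directed Neighborhoods?

NORTHSTAR first minimizes $q$ over $[0,1]$, obtaining a point $\rho_{LS}$. It then runs a golden section search for the ML estimate on $[0,\rho_{LS}]$.

**Corollary 4.1:** Let $\mathbf W$ be admissible, let the data be regular, and suppose that $f$ is not constant. Then $f$ has a unique maximizer on $[0,1]$, this maximizer lies in $[0,\rho_{LS}]$, and the search converges to it.

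*Proof:* By Theorem 4.1(a), analyticity and continuity at $1$, the function $f$ is strictly unimodal on $[0,1]$. On $[0,1)$ we have $(\ln p)'=-\operatorname{tr}\mathbf G\le0$. The convex function $q$ is nondecreasing on $[\rho_{LS},1]$. So $f$ is nonincreasing on $[\rho_{LS},1]$, and the unique maximizer cannot exceed $\rho_{LS}$. ■

## V. Worst-Case Evaluation

### A. Can the Intervals Be Enlarged?

**Theorem 5.1:** In each of the following cases, there are a row-stochastic admissible matrix of the stated kind and regular data with one regressor for which $f$ is not unimodal on $J$.

(a) Any $t\in(0,1)$, the directed 3-cycle, and $J=(-t,1)$.

(b) Any $t\in(\rho_*,1)$, a $k$-nearest-neighbor matrix of points in a Euclidean space, and $J=(-t,1)$. Here $k$, $n$ and the dimension depend on $t$.

(c) Any $\gamma>1$, a $\gamma$-symmetric matrix, and $J=\big(-1/(1+\eta/21),\,1\big)$.

(d) A two-nearest-neighbor matrix of 30 points in the plane, and $J=(-1,1)$.

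*Proof:* By Lemma 3.2 and continuity, it suffices to find a point of $J$, or its left endpoint, at which $\Delta$ is defined and negative.

*(a)* Here $h=(1-\rho^3)^{1/3}$. Thus $h''=-2\rho(1-\rho^3)^{-5/3}>0$ for all $\rho\in(-1,0)$.

*(b)* Fix $k\ge2$ and $L\ge1$. Start with a *core*, the complete digraph on $k+1$ sites. Attach $T$ copies of the following block. It has two sites $u,v$ and layers $Z_1,\dots,Z_{2L-1}$ of $k-1$ sites each. Let $Z_{2L}$ denote a set of $k-1$ core sites. The arcs are as follows.

- The site $u$ points to $v$ and to all of $Z_{2L}$.
- The site $v$ points to $u$ and to all of $Z_1$.
- For $j\le 2L-1$, each site of $Z_j$ points to all of $Z_{j+1}$. It also points to $u$ if $j$ is odd, and to one core site if $j$ is even.

All out-degrees equal $k$. Put the core first, and order each block as $u,Z_{2L-1},\dots,Z_1,v$. Outside the core, the only ascending arcs are the arcs $u\to v$, and their reverses are present. By Lemma 3.3, this is a Euclidean $k$-nearest-neighbor graph.

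Every cycle in a block passes through $u$. There is one cycle of length $2$, and there are $(k-1)^j$ cycles of length $j+2$ for each odd $j\le2L-1$. Since $\mathbf W$ is block triangular, $p=p_{\rm core}\,(1-F)^T$, where
$$F(\rho)=\frac1{k^2}\Big(\rho^2+\sum_{j\le2L-1,\ j\text{ odd}}\big(1-\tfrac1k\big)^j\rho^{j+2}\Big).$$
As $k\to\infty$,
$$k^2\big(\ln(1-F)\big)''(-t)\ \longrightarrow\ -2+\sum_{3\le m\le2L+1,\ m\text{ odd}}m(m-1)t^{m-2}.$$
As $L\to\infty$, this limit tends to $2\omega(t)-2>0$. Choose $L$ and then $k$ so that $(\ln(1-F))''(-t)>0$. Then choose $T$ so large that $(\ln p)''(-t)>0$. By (1), $\Delta(-t)<0$.

*(c)* Use a cycle of odd length $n$ with forward weight $\gamma/(1+\gamma)$ and backward weight $1/(1+\gamma)$. This matrix is $\gamma$-symmetric. For $s>1$ put $R_j=1/(s+\lambda_j)$. At $\rho=-1/s$, the eigenvalues of $\mathbf G$ are $s-s^2R_j$, so
$$\frac{\Delta}{s^4}=\sum_{i<j}(R_i-R_j)^2=n\sum_jR_j^2-\Big(\sum_jR_j\Big)^2 . \tag{9}$$
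We need some $s\ge1+\eta/21$ at which this is negative.

If $\gamma\ge2$, take $n=3$. The eigenvalues are $1$ and $(-1\pm\mathrm i\sqrt3\kappa)/2$. With $D=(s-\frac12)^2+\frac34\kappa^2$, expression (9) equals
$$\frac{9}{2D^2}\left[\left(\frac{s-(1+\kappa^2)/2}{s+1}\right)^2-\kappa^2\right].$$
It is negative for
$$1<s<\frac{(1+\kappa)^2}{2(1-\kappa)}=\frac{\gamma^2}{\gamma+1}.$$
Since $\gamma\ge2$, the upper limit is at least $1+(\gamma-1)^2/(\gamma+1)\ge1+2\eta/3$.

If $1<\gamma<2$, let $n$ be the least odd integer with $n\ge4/\kappa$. Put $\theta=\frac12\ln\gamma$, so that $\tanh\theta=\kappa$. The eigenvalues are $\cosh(\theta+2\pi\mathrm ij/n)/\cosh\theta$. Write $s=\cosh z/\cosh\theta$ with $z>\theta$.

The numbers $\cosh(\theta+2\pi\mathrm ij/n)$ are the $n$ points at which the Chebyshev polynomial of degree $n$ equals $\cosh n\theta$. As $n$ is odd, $\det(s\mathbf I+\mathbf W)$ is therefore a positive constant times $\cosh nz+\cosh n\theta$. Differentiating its logarithm in $s$ gives
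$$\sum_jR_j=\frac{n\cosh\theta\,\sinh nz}{(\cosh nz+\cosh n\theta)\sinh z}.$$
At $z=\theta+1/n$ we have $\cosh nz\le e\cosh n\theta$. There, the logarithmic derivative of the right side in $z$ is
$$n\coth nz-\frac{n\sinh nz}{\cosh nz+\cosh n\theta}-\coth z\ >\ \frac n{1+e}-\frac1\kappa\ >\ 0 .$$
Hence $\sum_jR_j^2=-\frac{d}{ds}\sum_jR_j<0$, and (9) is negative. Finally, $n<4/\kappa+2$ and $\kappa<1/3$ give
$$s-1>\frac\kappa n>\frac{\kappa^2}{4+2\kappa}=\frac{\eta(1-\kappa^2)}{4(4+2\kappa)}>\frac\eta{21}.$$

*(d)* Place three points within distance $1/2$ of the origin. For $j=0,\dots,8$, add the points
$$u_j=50^j(11,0),\qquad v_j=50^j(21,0),\qquad w_j=50^j(9,12).$$
In units of $50^j$, all earlier points lie within $1/2$ of the origin, so they keep their neighbors. In the same units, $|u_j-v_j|=10$, $|u_j-w_j|=\sqrt{148}$ and $|v_j-w_j|=\sqrt{288}$. The norms of $u_j,v_j,w_j$ are $11,21,15$. The two nearest neighbors are therefore:

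- for $u_j$, the point $v_j$ and an earlier point;
- for $v_j$, the points $u_j$ and $w_j$;
- for $w_j$, the point $u_j$ and an earlier point.

A small perturbation removes any ties and preserves this description. It follows that
$$p=(1-\rho)\Big(1+\frac\rho2\Big)^2\Big(1-\frac{\rho^2}4-\frac{\rho^3}8\Big)^9,\qquad(\ln p)''(-1)=-\frac94+9\cdot\frac{13}{49}=\frac{27}{196}>0 .$$
By (1), $\Delta<0$ just to the right of $-1$. ■

### B. How Many Modes Can There Be?

A *mode* is a local maximum of the restriction of $f$ to $[-1,1]$, possibly at an endpoint. Let
$$N=p'q-\frac n2pq'.$$
Its zeros in $(-1,1)$ are the stationary points of $f$. As observed in [1, Lemma 4.1], the terms of degree $n+1$ cancel, so $\deg N\le n$. For even $n$ we can save one zero.

We use Walsh's coincidence theorem [13, §3.4] in the following form. Let $P(z_1,\dots,z_n)$ be a symmetric polynomial of degree at most one in each variable. If $z_1,\dots,z_n$ lie in an open disc, then $P(z_1,\dots,z_n)=P(z,\dots,z)$ for some $z$ in that disc.

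**Lemma 5.1:** If $n$ is even and $N\not\equiv0$, then $N$ has at most $n-1$ zeros in $(-1,1)$.

*Proof:* Let $p_j$ and $N_j$ be the coefficients of $\rho^j$ in $p$ and $N$. We claim that
$$\sum_{j=0}^n(-1)^jj!\,(n-j)!\,p_jN_{n-j}=0. \tag{10}$$
The left side is linear in $q$, so it suffices to check three cases.

- For $q=1$, the sum is $\sum_{j=1}^n(-1)^jj!(n+1-j)!\,p_jp_{n+1-j}$. It changes sign under $j\mapsto n+1-j$.
- For $q=\rho$, it is $\sum_{j=0}^n(-1)^jj!(n-j)!(\frac n2-j)\,p_jp_{n-j}$. It changes sign under $j\mapsto n-j$.
- For $q=\rho^2$, it is $-\sum_{j=0}^{n-1}(-1)^j(j+1)!(n-j)!\,p_jp_{n-1-j}$. It changes sign under $j\mapsto n-1-j$.

All three sums vanish, which proves (10).

Suppose that $N$ has $n$ zeros $z_1,\dots,z_n$ in $(-1,1)$. Then $N_n\ne0$ and $N_{n-j}=(-1)^jN_ne_j(z_1,\dots,z_n)$, where $e_j$ is the elementary symmetric polynomial. Equation (10) becomes
$$\sum_jp_j\binom nj^{-1}e_j(z_1,\dots,z_n)=0 .$$
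Walsh's theorem gives $p(z)=0$ for some $|z|<1$. This contradicts the bound on the spectral radius of $\mathbf W$. ■

**Theorem 5.2:** For every $n\ge3$, the largest number of modes of $f$, over row-stochastic admissible matrices of order $n$ and regular data, is exactly $\lceil n/2\rceil$.

*Proof:* Since $f(1)=0$ and $f>0$ on $(-1,1)$, the function $f$ is not constant and $1$ is not a mode. Suppose there are $m$ modes. At least $m-1$ are interior, and there is an interior local minimum between any two consecutive modes. Thus $N$ has at least $2m-2$ zeros in $(-1,1)$. For odd $n$ we get $2m-2\le n$. For even $n$, Lemma 5.1 gives $2m-2\le n-1$. In both cases $m\le\lceil n/2\rceil$.

For the lower bound, choose $0<t_1<\dots<t_{n-2}<1$ and define $c_2,\dots,c_n$ by
$$\sum_{j=2}^nc_j\rho^j=\alpha\int_0^\rho z\prod_{i=1}^{n-2}(z+t_i)\,dz ,$$
where $\alpha>0$ is chosen so that $\sum_jc_j=1$. All the $c_j$ are positive. Let $w_{1j}=c_j$ and $w_{j,j-1}=1$ for $2\le j\le n$, with all other entries zero. This matrix is row-stochastic and admissible.

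All its cycles pass through site $1$, and there is one cycle of each length $j\ge2$, with weight $c_j$. Hence $p=1-\sum_jc_j\rho^j$. Take $\mathbf y=\mathbf e_1$ and $\mathbf x=\mathbf{Wy}=\mathbf e_2$. Then $q\equiv1$ and $f=p$.

The stationary points $0,-t_1,\dots,-t_{n-2}$ are nondegenerate. They are alternately maxima and minima, starting with a maximum at $0$. For even $n$, this gives $n/2$ modes. For odd $n$, it gives $(n-1)/2$ interior modes. In that case $-t_{n-2}$ is a minimum, so $-1$ is a further mode. ■

## VI. Conclusions and Future Work

For nonnegative weights, symmetry of the neighborhood relation is not needed for unimodality on $[0,1)$, the range searched by NORTHSTAR. Direction matters only at negative values of $\rho$. There, general row-stochastic matrices can produce a number of modes proportional to $n$. Equally weighted nearest-neighbor matrices keep the likelihood unimodal down to the sharp value $-\rho_*$. For $\gamma$-symmetric weights, the best left endpoint is $-1/(1+\Theta(\eta))$, uniformly in $\gamma$ and $n$.

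Two questions remain open.

1) The construction that makes $\rho_*$ optimal uses large $k$ and high dimension. The best endpoint for a fixed $k\ge2$, or for points in the plane, is not determined here. Theorems 4.1(b) and 5.1(d) show that the planar endpoint lies in $(-1,-\rho_*]$.

2) For $\gamma$-symmetric matrices, we have determined the best constant multiplying $\eta$ only up to the range from $1/21$ to $9$.

## Appendix I: Proof of Inequality (8)

*Proof:* Put $\varepsilon=s-1=36a$ and $r=|\lambda|\le1$. The left side of (8) minus the right side is
$$r^2\left(\frac1D-\frac1{(s+1)^2}\right)+\zeta^2\left[\frac{2+1/a}{(s+1)^2}-\frac{2(s^2+1)}{D^2}\right]. \tag{11}$$
The first term is nonnegative because $D\le(s+1)^2$. Since $2+1/a=2(\varepsilon+18)/\varepsilon$, the square bracket is nonnegative exactly when
$$(\varepsilon+18)D^2\ \ge\ \varepsilon(s^2+1)(s+1)^2=\varepsilon^5+6\varepsilon^4+14\varepsilon^3+16\varepsilon^2+8\varepsilon. \tag{12}$$

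*Case 1: $\varepsilon\ge2$.* We have $D\ge\varepsilon^2$. So (12) follows from $12\ge14/\varepsilon+16/\varepsilon^2+8/\varepsilon^3$. This holds with equality at $\varepsilon=2$, and its right side is decreasing.

*Case 2: $\varepsilon<2$ and $\sqrt D\ge\varepsilon+\frac12$.* The left side of (12) is at least
$$(\varepsilon+18)\big(\varepsilon+\tfrac12\big)^4=\varepsilon^5+20\varepsilon^4+\tfrac{75}2\varepsilon^3+\tfrac{55}2\varepsilon^2+\tfrac{145}{16}\varepsilon+\tfrac98 .$$
This dominates the right side coefficient by coefficient.

*Case 3: $\varepsilon<2$ and $\sqrt D<s-\frac12$.* Here $s<3$ and $a<1/18$. Also $r\ge s-\sqrt D>\frac12$ and $\sqrt D/(s+1)<\frac58$. Thus
$$r^2\left(1-\frac D{(s+1)^2}\right)>\frac14\cdot\frac{39}{64}=\frac{39}{256}. \tag{13}$$
Next we use the identity
$$(1+a)(s-r)^2-(1+a-r^2)(s^2-1-a)=(1+a-rs)^2 .$$
Together with (4), $D\ge(s-r)^2$ and $s^2-1-a=a(36s+35)$, it gives
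$$\frac{\zeta^2}D\le\frac{a(1+a-r^2)}{(s-r)^2}\le\frac{1+a}{36s+35}.$$
The function $(s^2+1)/(36s+35)$ increases for $s\ge1$. Hence
$$\frac{2(s^2+1)\zeta^2}{D}\le\frac{20}{143}\cdot\frac{19}{18}=\frac{190}{1287}<\frac{39}{256}. \tag{14}$$
By (13) and (14), the first term of (11) exceeds $2(s^2+1)\zeta^2/D^2$. So (11) is nonnegative in this case as well. ■
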